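# A RANDOM POLYNOMIAL TIME ALGORITHM FOR THE VOLUME OF CONVEX BODIES USING $\tilde O(n^{2/3})$ ROUNDS OF QUERIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subseteq\mathbf R^n$ be a convex body, given by a membership oracle, which contains the unit ball and lies in the concentric ball of radius $R$. We approximate its volume to relative error $\epsilon$ by a randomised algorithm whose queries fall into $n^{2/3}\log^{O(1)}(nR/\epsilon)$ rounds. All queries of a round are fixed before any of them is answered. The total number of queries and of real arithmetic operations is polynomial in $n$, $1/\epsilon$ and $\log R$. The proof combines accelerated convex optimisation with a regularity estimate for reversible diffusions.

## Introduction

In this paper we show that the volume of a convex body can be approximated with far fewer rounds of oracle calls than the body has dimensions. A *round* is a batch of polynomially many membership queries, which may depend on the answers in earlier rounds only. Given concentric balls inside and around the body, our algorithm uses $n^{2/3}$ rounds, up to logarithmic factors, and succeeds with probability at least $3/4$. This count includes rounding the body and finding starting points.

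Dyer, Frieze and Kannan [1991] gave the first polynomial time algorithm, which solves about $n^{23}\epsilon^{-2}$ convex programs. Later work has concentrated on the total number of queries. Up to logarithmic factors, Lovász and Vempala [2006] obtained $n^4\epsilon^{-2}$, and Cousins and Vempala [2018] obtained $n^3\epsilon^{-2}$ for well-rounded bodies. The cost of rounding was reduced to $n^{3.5}$ by Jia, Laddha, Lee and Vempala [2026], and then to $n^3$ by Liu, Peng, Stepin and Tang [2026].

The independent walks in these algorithms can be run side by side, but each walk is long. The fastest of them, in the last paper, follows a particle through successive reflections. Already in a cube it needs about $n$ reflections for one sample. We know of no published volume algorithm with polynomially many queries and $o(n)$ rounds. Our improvement concerns rounds only: we use many more than $n^3\epsilon^{-2}$ queries, and we do not parallelise the computation between rounds.

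Rounds have been studied in convex optimisation since Nemirovski [1994]. Bubeck, Jiang, Lee, Li and Sidford [2019] observed that one round determines the Gaussian smoothing of a convex function throughout a small ball. Their work and that of Carmon et al. [2020] show that about $(D/r)^{2/3}$ balls of radius $r$ suffice to reach a minimum at distance $D$. We apply this to a whole trajectory of the Langevin diffusion. Computing trajectories in parallel is familiar for smooth, well-conditioned densities; see Shen and Lee [2019] and Anari, Chewi and Vuong [2024].

There are two new ingredients. The first is a Hilbert norm on trajectories in which one round determines a ball, while halving the amount of smoothing moves the trajectory by only $\tilde O(n)$ radii. The proof of the latter fact uses reversibility and the entropy of a matrix-valued density. The second is a rounding procedure that takes long steps only for heavily smoothed densities, where they are cheap. It uses the logarithmic isoperimetric bound of Klartag [2023], a comparison with Gaussian measure due to Bizeul and Klartag [2025], and the filtering method of Diakonikolas et al. [2016].

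The walk and the algorithm are given in §1. In §2 we prove correctness, assuming a bound on the cost of one step, and in §3 we prove that bound. Four auxiliary Propositions are collected in §4.

### Notation and values used throughout

$B$ is the unit ball and $B\subseteq K\subseteq RB$, where $n,R\ge2$. Also $0<\epsilon<1/2$, and

$$L=2+\log(nR/\epsilon),\qquad \gamma=L^{-C_0},\qquad \ell=\gamma^{-2},\qquad J=\lceil\log_2R\rceil\,\lceil\log_2 24n\rceil .$$

The letter $C$ denotes absolute constants, not always the same. The absolute constant $C_1$ is fixed in Lemma 2, and $C_0$ is chosen last and sufficiently large.

"Polynomial" means at most $(nL/\epsilon)^{O(1)}$, and $\tilde O$ hides a factor $L^{O(1)}$. An error is *negligible* if it can be made smaller than any prescribed inverse polynomial by adjusting constants. We compute with real numbers, and allow elementary functions, spectral decompositions, and uniform and Gaussian random variables.

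$G$ is a standard Gaussian vector. $P_V$ is the orthogonal projection onto a subspace $V$. For a positive definite matrix $S$ we put $|x|_S=|S^{-1/2}x|$. A *gauge* is a nonnegative, convex, positively homogeneous function, such as $\|x\|_A=\inf\{t>0:x\in tA\}$.

We use the following known facts. In (a)–(d), $\alpha$ is a logconcave probability measure with covariance at most $\Xi$.

(a) In the norm $|\cdot|_\Xi$, the Poincaré constant of $\alpha$ is at most $C\log n$ [Klartag 2023]. Hence for $k\ge1$, two sets of measure at least $e^{-k}$ are within distance $CLk$ in this norm [Gromov and Milman 1983].

(b) If $p$ is a seminorm and $\alpha\{x:p(x-a)\le t\}\ge2/3$, then $\mathbf E_\alpha\, p(x-a)^2\le Ct^2$. The fourth moment of an affine function is at most $C$ times the square of its second moment [Borell 1974].

(c) If the density of $\alpha$ is a logconcave function times $e^{-|x|^2/2T}$, its covariance is at most $TI$ [Brascamp and Lieb 1976].

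(d) The *proximal sampler* of Lee, Shen and Tian [2021] adds $\sqrt T\,G$ to the current point, and then resamples from the posterior law for the prior $\alpha$. If $\alpha$ has Poincaré constant $P$, each step divides the $\chi^2$ distance to $\alpha$ by at least $(1+T/P)^2$ [Chen, Chewi, Salim and Wibisono 2022].

(e) If the uniform distribution on a convex body has covariance $\Sigma$, the body has diameter at most $2(n+1)$ in $|\cdot|_\Sigma$ [Kannan, Lovász and Simonovits 1995].

## 1. A random walk with long steps

Our main result is the following.

**Theorem 1** Let $B\subseteq K\subseteq RB$ be a convex body given by a membership oracle. There is a randomised algorithm which, with probability at least $3/4$, finds $\mathrm{Vol}_n(K)$ to within a factor $1\pm\epsilon$. It uses $n^{2/3}\log^{O(1)}(nR/\epsilon)$ rounds, and a number of queries and arithmetic operations polynomial in $n$, $1/\epsilon$ and $\log R$.

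Let $c$ be an interior point of $K$ and let $S$ be positive definite. The *width* of $(c,S)$ is $\mathbf E\|S^{1/2}G\|_{K-c}$. We call $(c,S)$ a *frame* if its width is at most $\ell^3$. A frame for $K$ is also a frame for every larger body.

Given a frame, choose coordinates in which $S=I$, and put

$$f(x)=5n\,(\|x-c\|_{K-c}-1)_+,\qquad \kappa=5n\ell^3 .$$

Then

$$f\text{ is convex, and } f(x+z)\le f(x)+p(z)\text{ for a gauge }p\text{ with }\mathbf E\,p(G)\le\kappa. \tag{1}$$

For any $f$ satisfying (1), define

$$f_\sigma(x)=\int_1^2\mathbf E f(x+\sigma uG)\,du .$$

By convexity and (1), $f\le f_\sigma\le f+2\kappa\sigma$. Let $\nu_y$ be the probability measure with density proportional to

$$\exp\bigl(-f_\sigma(x)-|x-y|^2/2T\bigr).$$

A *$(T,k)$-step* from $x$ sets $\sigma=k/2\kappa$, draws $y=x+\sqrt T\,G$, and moves to a sample from $\nu_y$. This is a step of the proximal sampler with an error of at most $k$ in the exponent.

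**Theorem 2** Suppose that $f$ satisfies (1), and that $\kappa,T,\sigma$ and their reciprocals are polynomially bounded. Then $\nu_y$ can be sampled in polynomial time, with negligible error in total variation, using
$$\tilde O\bigl(1+(\kappa T/\sigma)^{1/3}\bigr)$$
rounds of evaluations of $f$. The evaluations are at polynomial distance from $y$ and may have negligible additive errors.

Our $f$ can be evaluated by bisection in $O(L)$ rounds at points within polynomial distance of $c$. A $(T,k)$-step therefore costs $\tilde O(n^{2/3})$ rounds whenever $T/k=\tilde O(1)$. Every step below is of this kind. Let $N$ be a sufficiently large polynomial.

**1. Rounding.** Start with $(c,S)=(0,I/n)$. Treat the bodies $K\cap2^jB$ in turn, for $j=1,\dots,\lceil\log_2R\rceil$. For each body we maintain a *source*, which is a procedure for producing a random point. At first the source always returns $c$, and $v=12n\ell^2$. While $v\ge\ell^2$, make the following *update* and halve $v$. We use coordinates in which $S=I$, and put $k=v/\ell$ and $T=\ell^3v$.

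(i) Produce $N$ independent points, each by running the source and taking a $(T,k)$-step. Apply Proposition 4 to them, with $d=\lceil3v^2\rceil$ and $b=6C_1$. This gives a subspace $Z$.

(ii) Run the source once more to get $x$, and put $y=x+\sqrt T\,G$. Let $\hat m$ and $\hat A$ be the mean and covariance of $N$ independent samples from this one measure $\nu_y$.

(iii) Replace the frame by
$$c'=c+\frac{\hat m-c}{\ell^2J},\qquad S'=I+2\hat A .$$
The new source runs the old source, takes a $(T,k)$-step in the old frame to a point $x'$, and returns $x'+P_Z(\hat m-x')$. Here $Z$ and $\hat m$ stay fixed, and all other randomness is fresh on each run.

**2. Sampling.** In the final frame, start at $c$. Take an $(\ell^6k,k)$-step for each $k=2^i\ell$, $i=\lceil\log_2n\rceil,\dots,1,0$. Then take $\lceil\ell^6\rceil$ steps with $T=k=1$. If the last point $x$ is in $K$, accept it with probability $e^{f_\sigma(x)-1}$, where $\sigma=1/2\kappa$. The value $f_\sigma(x)\in[0,1]$ is found to negligible error by averaging.

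**3. Volume.** Put $K_i=K\cap(1+1/n)^iB$ for $0\le i\le i_0=\lceil n\log_2R\rceil$. For all $i\ge1$ simultaneously, apply parts 1 and 2 to $K_i$, and record the fraction of $Ci_0^2/\epsilon^2$ accepted points that lie in $K_{i-1}$. Take the median of $\lceil CL\rceil$ simultaneous repetitions. Output $\mathrm{Vol}_n(B)$ divided by the product of the medians.

Part 3 is the product estimator of Dyer, Frieze and Kannan. Any run that exceeds the bounds proved below for successful runs is stopped and returns an arbitrary value.

## 2. Proof of correctness of the algorithm

There are polynomially many steps in all, so by Theorem 2 we may treat each as exact.

Let $K$ now denote the current body. Let $\pi$ be its uniform distribution, with mean $m$ and covariance $\Sigma$, and let $\mu$ have density proportional to $e^{-f}$. Since $\int_0^\infty n(1+s)^{n-1}e^{-5ns}\,ds\le1/4$, we have $\pi\le\frac54\mu$. By Chebyshev's inequality for $\pi$ and (b) for $\mu$,

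$$\tfrac45\Sigma\preceq\operatorname{Cov}\mu\preceq\mathbf E_\mu(x-m)(x-m)^{\mathsf T}\preceq C\Sigma. \tag{2}$$

Define $\mu_y$ in the same way as $\nu_y$, with $f$ in place of $f_\sigma$. This is the law of $X\sim\mu$ given $X+\sqrt T\,G=y$. In a $(T,k)$-step we have $e^{-k}\mu_y\le\nu_y\le e^k\mu_y$.

A random point $x$ is *$(w,\eta)$-close* if it can be coupled with $x^*\sim\pi$ so that $\Pr(|x-x^*|_S>w)\le\eta$.

**Lemma 1** Let $x$ be $(w,\eta)$-close, $k\ge1$ and $T=w^2/k$. Let $x'$ be the result of a $(T,k)$-step from $x$. Then for every Borel set $A$,
$$\Pr(x'\in A)\le\eta+e^{2k}\mu(A)^{1/2}. \tag{3}$$
Moreover, $x'$ can be coupled with $x^*\sim\pi$ so that $\Pr(|x'-x^*|_\Sigma>CLk)\le\eta+e^{-k}$.

**Proof** Put $g(y)=\mu_y(A)\in[0,1]$. If $|x-x^*|\le w$, the Cauchy–Schwarz inequality and the Gaussian likelihood ratio give
$$\mathbf E_G\,g(x+\sqrt TG)\le e^{k/2}\bigl(\mathbf E_G\,g(x^*+\sqrt TG)\bigr)^{1/2}.$$
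For $x^*\sim\pi$ we have $\mathbf E\,g(x^*+\sqrt TG)\le\frac54\mu(A)$. This proves (3).

If $\mu(A)\le e^{-6k}$, then $\Pr(x'\in A)\le\eta+e^{-k}$. Otherwise, by (a) and (2), the $CLk$-neighbourhood $A^+$ of $A$ in $|\cdot|_\Sigma$ has $\pi(A^+)\ge1-e^{-k}$. In both cases $\Pr(x'\in A)\le\pi(A^+)+\eta+e^{-k}$. The coupling now exists by the theorem of Strassen [1965]. ∎

The *excess* of $S$ is the sum of those eigenvalues of $S^{-1/2}\Sigma S^{-1/2}$ that exceed $C_1$. We shall maintain the following invariant:

$$\text{the excess of }S\text{ is at most }v^2,\text{ and the source is }(\ell v,\eta)\text{-close}. \tag{4}$$

Lemmas 2 and 3 concern one update, starting from a frame for which (4) holds. Note that $T=(\ell v)^2/k$ and $\ell\le k\le12n\ell$. Let $y$ be the point drawn in (ii), and let $m_y$ and $A_y$ be the mean and covariance of $\nu_y$.

**Lemma 2** There is a random point $\tilde m$, with $\mathbf E(\tilde m-m)(\tilde m-m)^{\mathsf T}\preceq C\Sigma$ and independent of (i), such that the following hold with probability at least $1-\eta-C\gamma$.

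- The excess of $S'$ is at most $v^2/4$.
- $|m_y-\tilde m|_{S'}\le v$, $\;|m_y-\tilde m|_\Sigma\le v$, and $|\hat m-m_y|\le\ell^{-4}$.
- $\operatorname{width}(c',S')\le(1-1/J)^{-1}\operatorname{width}(c,S)+C\gamma^{-1/2}\ell^2J$.

**Proof** By (b), (c) and Chebyshev's inequality, we may assume that $|\hat m-m_y|\le\ell^{-4}$ and $A_y/2\preceq\hat A\preceq2A_y$. Couple the point $x$ in (ii) with $x^*\sim\pi$, and put $y^*=x^*+\sqrt TG$, using the same $G$. Except with probability $\eta$, we have $|y-y^*|\le\ell v$. The law of $y^*$ is at most $5/4$ times that of $Y=X+\sqrt TG$, where $X\sim\mu$. So we may bound the probabilities of events concerning $y^*$ by using $Y$.

*A comparison measure.* Let $E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\ell v$. By (4), $\dim E\le k$ and $\operatorname{tr}(P_E\Sigma)\le v^2$. Let $\tilde\mu$ be the law of $X$ given $P_{E^\perp}Y=P_{E^\perp}y^*$, and let $\tilde m$ be its mean. The second moment bound for $\tilde m$ follows from (2) and Jensen's inequality.

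The covariance of $P_{E^\perp}X/\sqrt T$ is at most $C\ell^{-2}I\preceq\gamma I$. Proposition 3 therefore gives, except with probability $C\gamma$,
$$\tfrac25\Sigma\preceq\operatorname{Cov}\tilde\mu\preceq C\Sigma .$$

The measure $\mu_{y^*}$ is proportional to $e^{-g}\tilde\mu$, where $g(x)=|P_E(x-y^*)|^2/2T$. Averaged over $y^*$, the quantity $\mathbf E_{\tilde\mu}g$ is at most $C(v^2/T+\dim E)\le Ck$. So we may assume $\mathbf E_{\tilde\mu}g\le k/\gamma$. Jensen's inequality then gives $\mu_{y^*}\le e^{k/\gamma}\tilde\mu$. It also gives $\mu_{y^*}(A)\ge\frac13e^{-3k/\gamma}$ whenever $\tilde\mu(A)\ge1/3$.

The measures $\mu_y$ and $\mu_{y^*}$ differ by a linear tilt. All their linear tilts have covariance at most $TI$, by (c). Hence the density of either one with respect to the other has second moment at most $e^{|y-y^*|^2/T}\le e^k$. Thus $\mu_y(A)^2\le e^k\mu_{y^*}(A)$, and conversely. Together these comparisons show:

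*a set of measure at least $1/3$ for one of $\nu_y,\tilde\mu$ has measure at least $e^{-Ck/\gamma}$ for the other.*

*The excess and the means.* Let $\alpha,\alpha'$ be these two measures in either order. Suppose that $\alpha$ has mean $a$ and covariance at most $\Xi$. Let $P$ be a projection of rank $j$ that is orthogonal for $|\cdot|_\Xi$. The set $\{|P(x-a)|_\Xi\le2\sqrt j\}$ has $\alpha$-measure at least $3/4$. By (a) and the last assertion, its $CLk/\gamma$-neighbourhood has $\alpha'$-measure at least $2/3$. So (b) gives
$$\mathbf E_{\alpha'}|P(x-a)|_\Xi^2\le Cj+C(Lk/\gamma)^2. \tag{5}$$

Take $\alpha=\nu_y$ and $\Xi=S'$, and let $P$ project onto the eigenvectors counted in the excess $e'$ of $S'$. Then $j\le e'/C_1$, and the left side of (5) is at least $2e'/5$. Fixing $C_1$ large enough, we obtain $e'\le C(Lk/\gamma)^2\le v^2/4$.

Next let $P$ project onto the line spanned by $m_y-\tilde m$. Using (5) with $(\alpha,\Xi)=(\nu_y,S')$ and with $(\alpha,\Xi)=(\tilde\mu,C\Sigma)$ gives the two bounds on $m_y-\tilde m$.

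*The width.* Put $F(x)=f_\sigma(x)+|x-y|^2/2T$. Convexity and integration by parts give
$$\mathbf E_{\nu_y}f\le\mathbf E_{\nu_y}F\le F(x^*)+\mathbf E_{\nu_y}\langle\nabla F(x),x-x^*\rangle=F(x^*)+n .$$
Also $F(x^*)\le2k+|G|^2$, and we may assume $|G|^2\le n/\gamma$. Therefore $\mathbf E_{\nu_y}\|x-c\|_{K-c}\le\ell^2/2$.

This gauge is $3\ell^3$-Lipschitz by Proposition 1, so $\|\hat m-c\|_{K-c}\le\ell^2$. It follows that $K-c'\supseteq(1-1/J)(K-c)$. Since $c\in K$ and $c-\hat m=\ell^2J(c-c')$, we also have $\|c-\hat m\|_{K-c'}\le\ell^2J$. Hence $\mathbf E_{\nu_y}\|x-m_y\|_{K-c'}\le2\ell^2J$, and Proposition 3 gives
$$\mathbf E\|A_y^{1/2}G\|_{K-c'}\le C\gamma^{-1/2}\ell^2J .$$
Finally $S'\preceq I+4A_y$, and the mean of a gauge under a centred Gaussian increases with the covariance. The triangle inequality gives the bound on the width. ∎

**Lemma 3** With probability at least $1-C(\eta+\gamma)$, the conclusions of Lemma 2 hold and the new source is $(\ell v/2,\eta+C\gamma)$-close with respect to $S'$.

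**Proof** Couple each point $x_i'$ produced in (i) with $x_i^*\sim\pi$, as in Lemma 1. Call $i$ *good* if $|x_i'-x_i^*|_\Sigma\le v$. Let $V_0$ be spanned by $m$ and the eigenvectors of $\Sigma$ with eigenvalue above $C_1$. Then $\dim V_0\le v^2+1$, and
$$|P_{V_0^\perp}z|\le\sqrt{C_1}\,|z|_\Sigma\quad\text{for all }z. \tag{6}$$

Except with probability $\gamma$, at least $(1-\eta-2\gamma)N$ indices are good, and $N^{-1}\sum x_i^*x_i^{*\mathsf T}\preceq2C_1I$ on $V_0^\perp$. Put $\Delta_i=P_{V_0^\perp}(x_i'-x_i^*)$. By (6), the matrix $N^{-1}\sum_{i\text{ good}}\Delta_i\Delta_i^{\mathsf T}$ has trace at most $C_1v^2$, so at most $v^2$ of its eigenvalues exceed $C_1$. Hence
$$N^{-1}\sum_{i\text{ good}}x_i'x_i'^{\mathsf T}\preceq6C_1I$$
on a subspace of codimension at most $d$. This is the hypothesis of Proposition 4.

Let $V=V_0+Z$ and $U=V\cap Z^\perp$. Then $\dim V\le Cv^2/\gamma$ and $\dim U\le d$. By Proposition 4, a fraction at least $1-\eta-4\gamma$ of the pairs $(x_i',x_i^*)$ satisfy
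$$|x'-x^*|_\Sigma\le v\quad\text{and}\quad|P_Ux'|\le Cv/\gamma. \tag{7}$$
As $U$ varies, (7) is a fixed condition together with a quadratic inequality. These events have Vapnik–Chervonenkis dimension $O(n^2)$. By uniform convergence [Vapnik and Chervonenkis 1971], we may assume that a fresh pair satisfies (7) with probability at least $1-\eta-5\gamma$.

Part (ii) is independent of (i), and a sample from $\nu_y$ is distributed as a fresh $x'$. So, except with probability $3(\eta+5\gamma)$ over $y$, the set $\{|P_Ux|\le Cv/\gamma\}$ has $\nu_y$-measure at least $2/3$. Then $|P_Um_y|\le Cv/\gamma$ by (b).

We also have $\operatorname{tr}(P_V\Sigma)\le v^2+C_1\dim V$. By Markov's inequality, each of $|P_V(\tilde m-m)|$ and $|P_V(m-x^*)|$ is at most $Cv/\gamma$, except with probability $\gamma$.

Within distance $\ell^{-4}$, the new source returns $x''=x'+P_Z(m_y-x')$. We have the identity
$$x''-x^*=(m_y-\tilde m)+P_{V^\perp}\bigl[(x'-x^*)-(m_y-\tilde m)\bigr]+P_U(x'-m_y)+P_V(\tilde m-x^*).$$
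The first term has $S'$-norm at most $v$. The other three have Euclidean norm at most $Cv/\gamma$, by (6), (7) and the preceding bounds. Since $S'\succeq I$, we conclude that $|x''-x^*|_{S'}\le Cv/\gamma$, which is less than $\ell v/2-1$. For a fresh run this fails with probability at most $\eta+6\gamma$. ∎

**Proof of Theorem 1** We claim that $\Sigma\preceq2\ell^4S$ when the treatment of each body in part 1 ends. This inequality holds for $B$ and the initial frame, whose width is at most $1$.

Each body lies in twice its predecessor. By (e), its diameter in $|\cdot|_S$ is therefore at most $12n\ell^2$ when its treatment begins. So (4) holds at that time with $\eta=0$. Lemmas 2 and 3 preserve (4), with $\eta\le CL\gamma$, until $v<\ell^2$. This gives the claim.

There are at most $J$ updates. The width stays below $4(1+C\gamma^{-1/2}\ell^2J^2)\le\ell^3$, so every pair $(c,S)$ used is a frame. The probability that some update fails is at most $CJL\gamma\le1/10$.

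In part 2, suppose the current point is $(\ell^3k,\eta)$-close. Lemma 1 shows that after an $(\ell^6k,k)$-step it is $(\ell^3k/2,\eta+e^{-k})$-close, because $CL\ell^2k\le\ell^3k/2$. The diameter bound starts this induction. By (3), the law after the step with $k=\ell$ is within $Ce^{-\ell}$ in total variation of a law with density at most $2e^{6\ell}$ relative to $\mu$.

The remaining steps are those of the proximal sampler for $e^{-f_\sigma}$, where $f\le f_\sigma\le f+1$. By (2) and (a), this measure has Poincaré constant at most $CL\ell^4$. By (d), the last point has this law up to negligible error. It is accepted with probability at least $1/4$, and an accepted point is uniform in $K$ up to negligible error.

In part 3, each ratio $\mathrm{Vol}_n(K_{i-1})/\mathrm{Vol}_n(K_i)$ is at least $1/e$. By Chebyshev's inequality, one repetition estimates it within a factor $1\pm\epsilon/4i_0$ with probability at least $3/4$. All the medians are then this accurate with probability at least $3/4$, which gives the required approximation.

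A source consists of $O(L)$ consecutive steps, and independent runs share their rounds. The whole algorithm thus has $O(JL+\ell^6)=\tilde O(1)$ consecutive steps, each of $\tilde O(n^{2/3})$ rounds. ∎

## 3. A step takes few rounds

We now prove Theorem 2. After translating and scaling we may take $y=0$ and $T=1$; this leaves $\kappa T/\sigma$ unchanged. For $s\ge\sigma$ put
$$F=f_s+|x|^2/2,\qquad H=\nabla^2F,\qquad\beta=4\kappa/s,\qquad b=\beta^{-1/2}\,\partial_s\nabla f_s .$$
Let $\nu$ be the probability measure proportional to $e^{-F}$. By Proposition 1,
$$|\nabla f_s|\le3\kappa,\qquad I\preceq H\preceq(1+\beta)I,\qquad bb^{\mathsf T}\preceq H. \tag{8}$$

Fix one two-sided Brownian motion $W$ for all $s$. Let $X^s$ be the stationary solution of
$$dX_t=-\nabla F(X_t)\,dt+\sqrt2\,dW_t .$$
It is obtained by starting at the origin and letting the starting time tend to $-\infty$. Since $H\succeq I$ and the derivatives of $f_s$ are bounded, both the solutions and their $s$-derivatives converge, locally uniformly in $s$. The law of $X_t^s$ is $\nu$, and the generator $\mathcal L=\Delta-\nabla F\cdot\nabla$ is self-adjoint in $L^2(\nu)$.

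The process $\delta_t=\beta^{-1/2}\partial_sX^s_t$ satisfies $\dot\delta=-H(X)\delta-b(X)$. By (8),
$$\frac d{dt}|\delta|^2\le1-\langle H\delta,\delta\rangle, \tag{9}$$
so $|\delta_t|\le1$. The next Lemma bounds the increments of $\delta$ on every time scale, with only logarithmic dependence on $n$ and $\beta$.

**Lemma 4** Let $\Theta\ge1$ and $0<\eta<1/2$. Let $j$ be a positive integer, $\tau=\Theta/j$, and $Q=\sum_{i=1}^j|\delta_{i\tau}-\delta_{(i-1)\tau}|^2$. With probability at least $1-\eta$,
$$Q\le C\,\Theta\log^2\bigl(nj(1+\beta)/\eta\bigr).$$

**Proof** Put $\zeta=\eta/(2nj(1+\beta))$ and $\lambda=\log(2/\zeta)$. We first show that every event $A$ determined by the past at time $0$ satisfies
$$\mathbf E[Q1_A]\le C\Theta\lambda\bigl(\Pr(A)+\eta/2j\bigr). \tag{10}$$
For a vector or matrix field $Y$, define
$$\mathcal E(Y)=\int\Bigl(\sum_i\|\partial_iY\|^2+\operatorname{tr}(Y^{\mathsf T}HY)\Bigr)d\nu ,$$
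where $\|\cdot\|$ is the Frobenius norm.

*An entropy estimate.* For $t\ge0$, let $\rho_t(x)$, $g_t(x)$ and $M_t(x)$ be the conditional expectations, given $X_t=x$, of $1_A$, $1_A\delta_t$ and $1_A\delta_t\delta_t^{\mathsf T}$. Then $0\preceq M\preceq I$, $\operatorname{tr}M\le\rho$, $gg^{\mathsf T}\preceq\rho M$, and $\int\rho\,d\nu=\Pr(A)$. The Markov property and reversibility give
$$M_t=e^{t\mathcal L}M_0-\int_0^te^{(t-u)\mathcal L}\bigl(HM_u+M_uH+bg_u^{\mathsf T}+g_ub^{\mathsf T}\bigr)\,du .$$
The bracket is bounded. So $M$ is square integrable in time with values in the Sobolev space $H^1(\nu)$, and its time derivative is square integrable with values in the dual space. This justifies the chain rule below.

Let $\phi(0)=0$ and $\phi'(a)=\log(1+a/\zeta)$, so that $0\le\phi'\le\lambda$ on $[0,1]$. Then
$$\frac d{dt}\int\operatorname{tr}\phi(M)\,d\nu=-\int\Bigl(\sum_i\operatorname{tr}\bigl(\partial_iM\,\partial_i\phi'(M)\bigr)+2z+2\langle b,\phi'(M)g\rangle\Bigr)d\nu ,$$
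where $z=\operatorname{tr}(HM\phi'(M))\ge0$. By (8),
$$\langle b,\phi'(M)g\rangle^2\le\rho\operatorname{tr}\bigl(HM\phi'(M)^2\bigr)\le\rho\lambda z .$$
The last two terms of the integrand therefore sum to at least $-\rho\lambda/2$.

Put $Y_t=(M_t+\zeta I)^{1/2}$. The first term of the integrand is at least $4\sum_i\|\partial_iY\|^2$. Indeed, in an eigenbasis of $M$ this follows entry by entry from
$$\frac{\log a-\log a'}{a-a'}\ge\frac4{(\sqrt a+\sqrt{a'})^2}\qquad(a,a'>0).$$
Integrating in time gives
$$4\int_0^\Theta\!\!\int\sum_i\|\partial_iY_t\|^2\,d\nu\,dt\le\lambda(1+\Theta/2)\Pr(A).$$
From (9) we also get $\int_0^\Theta\!\int\operatorname{tr}(HM_t)\,d\nu\,dt\le(1+\Theta)\Pr(A)$. Since $\zeta\operatorname{tr}H\le\eta/2j$, it follows that
$$\int_0^\Theta\mathcal E(Y_t)\,dt\le C\Theta\lambda\bigl(\Pr(A)+\eta/2j\bigr). \tag{11}$$

*From energy to increments.* Fix $t\ge0$. Let $\mathcal J_u$ solve $\dot{\mathcal J}_u=-H(X_{t+u})\mathcal J_u$ with $\mathcal J_0=I$. It is a contraction. For a vector field $w$, the Feynman–Kac formula gives
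$$\mathbf E[\mathcal J_u^{\mathsf T}w(X_{t+u})\mid X_t]=\bigl(e^{u(\mathcal L-H)}w\bigr)(X_t).$$
The operator $H-\mathcal L$ is self-adjoint, with quadratic form $\mathcal E$. Hence
$$\mathbf E|\mathcal J_uw(X_t)-w(X_{t+u})|^2\le2\langle w,w-e^{u(\mathcal L-H)}w\rangle_{L^2(\nu)}\le2u\,\mathcal E(w).$$
In the same way $\mathbf E|w(X_{t+u})-w(X_t)|^2\le2u\,\mathcal E(w)$. Thus $\mathbf E|(\mathcal J_u-I)w(X_t)|^2\le8u\,\mathcal E(w)$.

Given $X_t$, the matrix $\mathcal J_u$ is independent of $1_A\delta_t$. Applying the last bound to the columns of $Y_t$, we get
$$\mathbf E\bigl[1_A|(\mathcal J_u-I)\delta_t|^2\bigr]\le\mathbf E\|(\mathcal J_u-I)Y_t(X_t)\|^2\le8u\,\mathcal E(Y_t).$$
The vector $\delta_{t+u}-\mathcal J_u\delta_t$ starts at zero and solves the same equation as $\delta$. By (9) its squared length is at most $u$. Therefore
$$\mathbf E\bigl[1_A|\delta_{t+u}-\delta_t|^2\bigr]\le16u\,\mathcal E(Y_t)+2u\Pr(A).$$
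For $i\ge2$, compare both $\delta_{i\tau}$ and $\delta_{(i-1)\tau}$ with $\delta_t$, and average over $t\in[(i-2)\tau,(i-1)\tau]$. The first term of $Q$ is at most $4$. Summing over $i$ and using (11) proves (10).

*The tail.* Fix $a\ge0$. Let $A_i$ be the event that the partial sums of $Q$ first exceed $a$ at the $i$th term. Each term is at most $4$. By stationarity, (10) applies to $A_i$ and the terms after the $i$th. Summing over $i$ gives
$$\mathbf E(Q-a)_+\le a_0\bigl(\Pr(Q>a)+\eta/2\bigr),\qquad a_0=C\Theta\lambda .$$
So $\Pr(Q>a+2a_0)\le\frac12\Pr(Q>a)+\eta/4$. Iterating this $\lceil\log_2(2/\eta)\rceil$ times proves the Lemma. ∎

We next discretise time. We use closed trajectories, so that no starting point is needed. Let $q$ be an integer which is a sufficiently large constant times $L$, and put $h=2q\,2^{-q}$. For $i$ modulo $2^q$, draw independent Gaussian vectors $\xi_i$ with mean zero and covariance $2hI$. Let $x^s=(x_i^s)$ solve
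$$x_i-x_{i-1}+h\bigl(x_i+\nabla f_s(x_i)\bigr)=\xi_i\qquad(i\bmod2^q). \tag{12}$$
The left side is a strongly monotone function of $x$, so there is a unique solution. Let $x^\infty$ solve the linear system obtained by omitting $\nabla f_s$. Considering an index that maximises $|x_i^s-x_i^\infty|$ shows that
$$|x_i^s-x_i^\infty|\le3\kappa\quad\text{for all }i. \tag{13}$$

Define a Hilbert norm on closed trajectories by
$$\|z\|_*^2=|z_0|^2+\sum_{a=0}^{q-1}\;\sum_{i=1}^{2^{q-a}}|z_{i2^a}-z_{(i-1)2^a}|^2 .$$
It is within a polynomial factor of the Euclidean norm. Writing $\|z\|_\infty=\max_i|z_i|$, we have
$$\|z\|_\infty\le\sqrt{q+1}\,\|z\|_*,\qquad\|z\|_*^2\le\|z\|_\infty^2+2q\|z\|_\infty\sum_i|z_i-z_{i-1}|. \tag{14}$$
The first inequality comes from the binary expansion of $i$. The second holds because every increment has length at most $2\|z\|_\infty$.

**Lemma 5** Let $s\ge\sigma$ be polynomially bounded. Except with negligible probability, $x_0^s$ is at negligible distance from a suitably coupled sample of $\nu$, and
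$$\|x^s-x^{2s}\|_*\le s\cdot\tilde O\bigl(1+\sqrt{\kappa/s}\bigr).$$

**Proof** Realise $\xi_1,\dots,\xi_{2^q}$ as the increments of $\sqrt2\,W$ on $[0,2q]$. The process $X^s$ stays within $3\kappa$ of the stationary Ornstein–Uhlenbeck process driven by $W$. By (13) and Gaussian tail bounds, except with negligible probability, $|x_0^s-X_0^s|\le P$ and $X^s$ oscillates by at most $Ph^{1/3}$ in each time step. Here $P$ is a polynomial whose degree does not depend on the constant in $q$.

Comparing (12) with the differential equation, and using (8), gives
$$(1+h)\,|x_i^s-X_{ih}^s|\le|x_{i-1}^s-X_{(i-1)h}^s|+h(1+\beta)Ph^{1/3}.$$
So for $2^{q-1}\le i\le2^q$,
$$|x_i^s-X^s_{ih}|\le Pe^{-q/2}+(1+\beta)Ph^{1/3},$$
which is negligible. Taking $i=2^q$ proves the first assertion. The same estimate holds for $2s$.

Now restrict $\|\cdot\|_*$ to the terms whose indices lie in $[2^{q-1},2^q]$, regarding $z_0$ as $z_{2^q}$. On this range, both $x^{2s}-x^s$ and $X^{2s}-X^s$ have total variation at most $12\kappa q$. As in (14), they differ negligibly in the restricted norm. By the triangle inequality,
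$$\|X^{2s}-X^s\|_*\le\int_s^{2s}\|\partial_uX^u\|_*\,du .$$

For a fixed $u$, apply Lemma 4 with $\Theta=q$ at each of the $q$ scales. The integrand is at most $\sqrt\beta\cdot\tilde O(1)$ except with negligible probability, and it is always at most $C\sqrt{2^q\beta}$. We choose $\eta$ in Lemma 4 after $q$. Then the expected amount by which the integrand exceeds the first bound is negligible, and Markov's inequality bounds the integral by $s\cdot\tilde O(1+\sqrt\beta)$.

The law of the system (12) is invariant under rotation of the indices. So the same bound holds for the other half of the trajectory. ∎

**Proof of Theorem 2** We compute $x^s$ for $s=2^j\sigma$, decreasing $j$ from the first nonnegative value with $s\ge\kappa$ down to $0$. There are $O(L)$ values. Each computation starts from the previous answer, and the first starts from $x^\infty$. By Lemma 5, or by (13) and (14) for the first, the initial distance in $\|\cdot\|_*$ is at most
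$$D=s\cdot\tilde O\bigl(1+\sqrt{\kappa/s}\bigr).$$

Equation (12) has the form $\nabla\Phi(x)+\Lambda x=0$, where $\Phi(x)=h\sum_if_s(x_i)$ and $\Lambda$ is a known affine, strongly monotone map. This remains true when linear functionals are identified with vectors by means of $\|\cdot\|_*$. The Lipschitz and monotonicity constants change only by polynomial factors.

Let $u$ be uniform on $[s,2s]$. For $x,z\in\mathbf R^n$,
$$\nabla f_s(x+z)=\mathbf E\Bigl[\bigl(f(x+uG)-f(x)\bigr)\Bigl(\frac Gu-\frac z{u^2}\Bigr)\exp\Bigl(\frac{\langle G,z\rangle}u-\frac{|z|^2}{2u^2}\Bigr)\Bigr].$$
For $|z|\le s$ the integrand has second moment at most $C\kappa^2n^2$. The points at which $f$ is evaluated do not depend on $z$. In one round we can therefore draw a separate batch for each of polynomially many later requests. By Chebyshev's inequality, each request for $\nabla f_s$ within distance $s$ of $x$ is then answered with negligible error and negligible failure probability.

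Do this at all the points of a trajectory at once. By (14), one round supplies $\nabla\Phi$ throughout a $\|\cdot\|_*$-ball of radius $r=s/\sqrt{q+1}$. Proposition 2 now finds $x^s$, to negligible error, in
$$\tilde O\bigl((D/r)^{2/3}\bigr)=\tilde O\bigl(1+(\kappa/s)^{1/3}\bigr)$$
rounds.

At $s=\sigma$, Lemma 5 gives a point within a negligible distance $\omega$ of a sample from $\nu$. Add $\sqrt\omega\,G$ to it. The result is within $\sqrt\omega\,(1+\sqrt n\,\mathbf E_\nu|\nabla F|)$ of $\nu$ in total variation, apart from the failure probabilities above. This is negligible. ∎

## 4. Technical Results

**Proposition 1** Under (1), both $p$ and $f$ are $3\kappa$-Lipschitz. The function $f_s(x)$ is smooth for $s>0$. Its derivatives of positive order are bounded in $x$, locally uniformly in $s$. Furthermore,
$$0\preceq\nabla^2f_s\preceq\frac{3\kappa}sI,\qquad(\partial_s\nabla f_s)(\partial_s\nabla f_s)^{\mathsf T}\preceq\frac{4\kappa}s\nabla^2f_s .$$

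**Proof** For a unit vector $e$, Jensen's inequality gives $\kappa\ge\mathbf E\,p(\langle G,e\rangle e)\ge p(e)/\sqrt{2\pi}$. This proves the Lipschitz bounds. Smoothness, boundedness of the derivatives and the Hessian bound follow by differentiating the Gaussian kernel.

The function $\psi(t)=\mathbf Ef(x+tG)$ is convex, and $0\le\psi'\le\kappa$ for $t>0$. Hence
$$\partial_s^2f_s=\int_1^2u^2\psi''(su)\,du\le4\kappa/s .$$
Since $f_s(x)$ is jointly convex in $(x,s)$, its full Hessian is positive semidefinite. This gives the last inequality. ∎

The next Proposition adapts the ball acceleration of Carmon et al. [2020]. The shortened steps follow Carmon, Hausler, Jambulapati, Jin and Sidford [2022]. Acceleration in the presence of a monotone term appears in Chen, Lan and Ouyang [2017].

**Proposition 2** On a Euclidean space, let $\Phi$ be convex with $P$-Lipschitz gradient. Let $\Lambda$ be a known affine map that is $P$-Lipschitz and $P^{-1}$-strongly monotone. Suppose $\nabla\Phi(x^*)+\Lambda x^*=0$, and that a point within distance $D$ of $x^*$ is given. Suppose that one round supplies $\nabla\Phi$, with negligible error, in any chosen ball of radius $r\le D$. If the dimension, $P$, $D$, $1/r$ and $1/\omega$ are polynomially bounded, then $x^*$ can be found to within $\omega$ in polynomial time and $\tilde O((D/r)^{2/3})$ rounds.

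**Proof** Put $\theta=\frac12(r/D)^{2/3}$ and $\rho=r/\theta$. Start with $x=z$ equal to the given point, and $A=1/P$. In each iteration put $a=\theta A/(1-\theta)$ and
$$g(w)=\nabla\Phi\bigl((1-\theta)x+\theta w\bigr)+\Lambda w .$$
One round supplies $g$ on the ball $|w-z|\le\rho$. Let $z^+$ solve the variational inequality for the strongly monotone map $w\mapsto w-z+ag(w)$ on this ball. Equivalently,
$$z^+=z-a'g(z^+),\qquad a'=\min\{a,\rho/|g(z^+)|\}. \tag{15}$$
Set $A^+=A+a'$ and $x^+=(Ax+a'z^+)/A^+$.

Let $\Psi(w)=\Phi(w)-\Phi(x^*)-\langle\nabla\Phi(x^*),w-x^*\rangle\ge0$, and let $x'=(1-\theta)x+\theta z^+$. Evaluating the tangent plane at $x'$ at the points $x$ and $x^*$ gives
$$(A+a)\Psi(x')\le A\Psi(x)+a\langle\nabla\Psi(x'),z^+-x^*\rangle .$$
With $t=a'/a$ we have $A^+x^+=(1-t)Ax+t(A+a)x'$. So by convexity
$$A^+\Psi(x^+)\le A\Psi(x)+a'\langle\nabla\Psi(x'),z^+-x^*\rangle .$$
Now $\nabla\Psi(x')=g(z^+)-(\Lambda z^+-\Lambda x^*)$. By (15), the quantity $e=A\Psi(x)+\frac12|z-x^*|^2$ satisfies
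$$e^+\le e-\tfrac12|z^+-z|^2-(a'/P)\,|z^+-x^*|^2. \tag{16}$$

Initially $e\le D^2$. An iteration with $a'<a$ has $|z^+-z|=\rho$, so there are $O(D^2/\rho^2)=O((D/r)^{2/3})$ such iterations. Every other iteration multiplies $A$ by $1/(1-\theta)$. Within $\tilde O(1/\theta)$ iterations we therefore reach one with $a'\ge2PD^2/\omega^2$. We stop there, and (16) gives $|z^+-x^*|\le\omega$.

All quantities remain polynomially bounded until we stop. The variational inequality is solved by projected iteration with an inverse polynomial step size. This is a contraction with inverse polynomial gap, so it tolerates negligible errors in $g$. We define $a'$ and $z^+$ by the right sides of (15), using the last computed value of $g$. Then (16) holds up to a negligible additive error. Thus $e$ stays below $2D^2$, and the same conclusions follow. ∎

The next Proposition uses the stochastic localisation of Eldan [2013]. Its second assertion is, with a weaker constant, a theorem of Bizeul and Klartag [2025]. We include the proof because we need a general observation matrix in the first assertion.

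**Proposition 3** Let $X$ be logconcave with mean $0$ and covariance $I$, and let $\Gamma$ be a matrix of operator norm at most $1$. With probability at least $1-\gamma$, the covariance of $X$ given $\sqrt\gamma\,\Gamma X+G$ lies between $I/2$ and $2I$. Also, every gauge $p$ satisfies
$$\mathbf E\,p(G)\le4\gamma^{-1/2}\,\mathbf E\,p(X).$$

**Proof** Observe $t\Gamma X+W_t$. The posterior is logconcave. Write $\mathbf E_t$ for its expectation, $a_t$ for its mean and $A_t$ for its covariance, and put $\bar X=X-a_t$. For a Brownian motion $\tilde W$, the filtering equations are
$$da=A\Gamma^{\mathsf T}d\tilde W,\qquad dA=\sum_iH_i\,d\tilde W_i-A\Gamma^{\mathsf T}\Gamma A\,dt,\qquad H_i=\mathbf E_t\bigl[(\Gamma\bar X)_i\bar X\bar X^{\mathsf T}\bigr].$$
Let $\tau$ be the smaller of $\gamma$ and the first time at which $\|A_t-I\|_{\rm op}=1/2$.

For $t\le\tau$ and a unit vector $e$, put $Y=\mathbf E_t[\langle\bar X,e\rangle\bar X\bar X^{\mathsf T}]$. By the Cauchy–Schwarz inequality and (a), its Frobenius norm satisfies
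$$\|Y\|^2=\mathbf E_t\bigl[\langle\bar X,e\rangle\,\bar X^{\mathsf T}Y\bar X\bigr]\le C\sqrt L\,\|Y\| .$$
Since $\sum_i|H_ie|^2\le\|Y\|^2$, we get $\sum_iH_i^2\preceq CLI$.

A symmetric matrix martingale with continuous paths and quadratic variation at most $VI$ reaches operator norm $a$ with probability at most $2ne^{-a^2/2V}$. This is the continuous form of the matrix Freedman inequality [Tropp 2011]. The drift of $A$ up to time $\tau$ has norm at most $4\gamma$. Hence $\Pr(\tau<\gamma)\le2ne^{-1/(CL\gamma)}\le\gamma$, which proves the first assertion.

Now take $\Gamma=I$ and $u(t,x)=\mathbf E\,p(x+\frac12\sqrt{\gamma-t}\,G)$. This is convex in $x$, and $\partial_tu=-\Delta u/8$. Since $A_t\succeq I/2$, the process $u(t,a_t)$ is a submartingale up to time $\tau$. Also $u(\gamma,x)=p(x)$ and $u(t,x)\le p(x)+u(0,0)$. Therefore
$$\mathbf E\,p(X)\ge\mathbf E\,p(a_\tau)\ge(1-\gamma)\,u(0,0)\ge\tfrac14\sqrt\gamma\,\mathbf E\,p(G).\qquad∎$$

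The last Proposition is a version of the filter of Diakonikolas et al. [2016].

**Proposition 4** Let $x_1,\dots,x_N\in\mathbf R^n$, an integer $d\ge1$ and $b>0$ be given. Suppose that, for an unknown set of *good* indices,
$$N^{-1}\sum_{i\text{ good}}\langle u,x_i\rangle^2\le b|u|^2$$
for all $u$ in an unknown subspace of codimension at most $d$. In polynomial time we can find a subspace $Z$ of dimension at most $\lceil2d/\gamma\rceil$ with the following property. For every subspace $U\subseteq Z^\perp$ of dimension at most $d$, at most $2\gamma N$ good indices have $|P_Ux_i|^2>2bd/\gamma^2$.

**Proof** Put $d'=\lceil2d/\gamma\rceil$. If $d'\ge n$, take $Z=\mathbf R^n$. Otherwise start with weights $w_i=1$. Let $A=N^{-1}\sum w_ix_ix_i^{\mathsf T}$, and let $Z$ be spanned by its top $d'$ eigenvectors. Stop if the least of their eigenvalues is at most $2b/\gamma$.

If it is not, take a basis $e_1,\dots,e_{d'}$ of $Z$ that is orthonormal for the form $\langle Au,u'\rangle$. Put $t_i=\sum_j\langle e_j,x_i\rangle^2$. These numbers do not depend on the basis, and $N^{-1}\sum w_it_i=d'$. We may suppose that all but $d$ of the $e_j$ lie in the unknown subspace. Since $|e_j|^2\le\gamma/2b$,
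$$N^{-1}\sum_{i\text{ good}}w_it_i\le d+\gamma d'/2\le\gamma d' .$$
Multiply each $w_i$ by $1-t_i/t_{\max}$, where the maximum is over indices of positive weight, and repeat.

Each repetition makes another weight zero, so the process stops. At most a fraction $\gamma$ of the weight removed is good, so the good indices lose at most $\gamma N$ in all. At the end $\operatorname{tr}(P_UA)\le2bd/\gamma$. The indices with $|P_Ux_i|^2>2bd/\gamma^2$ therefore have remaining weight at most $\gamma N$. Adding the two amounts proves the Proposition. ∎

## 5. Remarks

**Remark 1** Parts 1 and 2 also give a sampler under the hypotheses of Theorem 1. With probability at least $9/10$, part 1 finds a frame from which polynomially many independent, nearly uniform points of $K$ can be drawn. All of this takes $\tilde O(n^{2/3})$ rounds.

**Remark 2** For Lipschitz convex minimisation with polynomially many queries per round, Bubeck et al. [2019] prove that about $\sqrt n$ rounds can be necessary. We prove no lower bound for volume, and do not know whether the exponent $2/3$ is optimal.

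**Remark 3** Our queries are spent on fine time steps and on accurate gradients. We do not know whether $o(n)$ rounds can be achieved with only $\tilde O(n^3\epsilon^{-2})$ queries in total.
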